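# Global Group Testing With a Diverging Number of Covariates: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Whether a group of covariates affects an outcome over an interval of quantile levels can be tested with the maximum of integrated squared regression quantile slopes. Cui and Peng (2026) derived the null distribution of this statistic for a fixed group size $J$ and left diverging $J$ open. We obtain its null expansion for $J\le n^{2/3-c}$, where $c>0$ is arbitrary. We assume that the covariates are linear mixtures of independent sub-Gaussian blocks of bounded size, and that the conditional densities are Lipschitz and positive on the tested range. The expansion contains an explicit term generated by covariate effects just outside the interval. In this range of $J$, with a pooled variance estimate, Gaussian calibration is valid for all such null distributions if and only if $J=o(n^{3/5})$. For well-conditioned covariates the exact condition is $J=o\{n^{3/5}(\log n)^{2/5}\}$. Trimming a vanishing part of the interval restores validity for $J\le n^{2/3-c}$, and for $J\le n^{1-c}$ when the covariates are Gaussian.

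*Key words and phrases:* Boundary bias; Diverging dimension; Hypothesis testing; Interval quantile independence; Regression quantiles.

## 1. Introduction

Many studies ask whether a group of variables, such as the genes in a pathway, is relevant to part of an outcome distribution. Let $Y$ be a continuous outcome and $X=X_G\in\mathbb R^J$ the covariate group. Following the notion of interval quantile independence (Zhu et al., 2018), the null hypothesis is
$$H_{0,G}:\quad Q_Y(\tau\mid X)=Q_Y(\tau)\ \text{ a.s., for }\tau\in\Delta=[\tau_L,\tau_U],$$
where $0<\tau_L<\tau_U<1$. Cui and Peng (2026) tested it by fitting a working linear quantile regression, integrating each squared studentized slope over $\Delta$, and maximizing over the covariates. Their Theorem 1 shows that, for fixed $J$, the statistic converges to a maximum of integrated squared Gaussian processes. They identified diverging $J$ as an open problem.

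Existing theory for regression quantiles of growing dimension covers only fairly small groups. He and Shao (2000) obtained normal approximations at one level when $J^3/n\to0$, up to logarithmic factors. For regressors with norm of order $J^{1/2}$, the process results of Chao et al. (2017) and Belloni et al. (2019) require roughly $J^4/n\to0$. He et al. (2022) reached $J=o(n^{3/8})$ for a smoothed process. Jacobson et al. (2026) developed global tests in sparse models, with Bessel process limits for a fixed number of restrictions.

Larger dimensions have been handled in different problems. El Karoui et al. (2013) and Lei et al. (2018) studied M-estimators with $J$ proportional to $n$ and errors independent of the covariates. Score tests at a single level avoid the joint fit and allow $J>n$ (Tang et al., 2022; Zhao et al., 2025). Decker et al. (2025) gave Gaussian approximations for maxima of $L^2$ norms of sample means. These results do not determine when the joint fit can be calibrated under $H_{0,G}$, which permits covariate effects outside $\Delta$.

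In this work we answer that question for linear mixtures of independent sub-Gaussian blocks and Lipschitz conditional densities. The fitted quantiles fluctuate by about $h=(J/n)^{1/2}$. At levels within $h$ of an endpoint of $\Delta$, they enter a region where the covariates may have an effect. This can bias a slope by order $h^2$ over a set of levels of length $h$, which adds order $nh^5$ to the statistic.

We prove that this is the only additional term when $J\le n^{2/3-c}$, and we compute it. With a pooled variance estimate, it yields a necessary and sufficient growth condition in that range, with no logarithmic gap. The threshold exceeds $n^{1/2}$, so the $J+1$ interpolated observations cannot be discarded by counting them. Showing that their contributions cancel is the main step of the proof.

## 2. The Global Testing Framework With Diverging Group Size

### 2.1 Formulation of the test statistic

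The data are $n$ i.i.d. copies of $(Y,X)$. The law and $J$ may depend on $n$, while $\Delta$ is fixed. Write
$$p=J+1,\qquad h=(p/n)^{1/2},\qquad q_\tau=Q_Y(\tau),\qquad f_\tau=f_Y(q_\tau).$$
Let $\widehat\beta^{(j)}(\tau)$ be the slopes of any measurable minimizer of $\sum_i\rho_\tau(Y_i-\beta_0-X_i^{\mathsf T}\beta)$, where $\rho_\tau(u)=u\{\tau-I(u\le0)\}$. The statistic of Cui and Peng (2026) is
$$\widehat T_{UC}=\max_{j\le J}\widehat T^{(j)},\qquad \widehat T^{(j)}=\int_\Delta\frac{n\widehat\beta^{(j)}(\tau)^2}{\widehat\sigma_j^2(\tau)}\,d\tau .$$
Put $\Omega=\{\operatorname{var}(X)\}^{-1}$ and $\sigma_j^2(\tau)=\tau(1-\tau)\Omega_{jj}/f_\tau^2$. In the following conditions, $K$ does not depend on $n$.

**C1.** $X=EX+AW$, where $A$ is nonsingular, $EW=0$ and $EWW^{\mathsf T}=I_J$. The coordinates of $W$ form independent blocks of size at most $K$, and each satisfies $E\exp(W_k^2/K^2)\le2$.

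**C2.** The conditional density $f(y\mid X)$ is bounded by $K$ and $K$-Lipschitz in $y$. Also $f_\tau\ge1/K$ on $\Delta$.

**C3.** $\max_j\sup_{\tau\in\Delta}|\widehat\sigma_j(\tau)/\sigma_j(\tau)-1|=o_p(1/\log p)$.

Condition C1 allows discrete covariates and any nonsingular covariance matrix. In fixed dimension it covers every nondegenerate sub-Gaussian vector, taken as one block. Condition C3 is verified in Section 2.2.

Let $Z=(1,W^{\mathsf T})^{\mathsf T}$, and let $v_j$ be the $j$th column of $A^{-1}$ scaled to unit length. The matrix $R=(v_j^{\mathsf T}v_k)$ is $\Omega$ scaled to have unit diagonal. For a standard $J$-dimensional Brownian bridge $B$, define
$$\mathcal X^{(j)}(\tau)=\frac{v_j^{\mathsf T}B(\tau)}{\{\tau(1-\tau)\}^{1/2}},\qquad M^{(j)}=\int_\Delta\mathcal X^{(j)}(\tau)^2d\tau,\qquad M=\max_jM^{(j)}.$$

To describe the boundary term, let $D(y,X)=F(y\mid X)-F_Y(y)$. Under $H_{0,G}$ it vanishes on $[q_{\tau_L},q_{\tau_U}]$. With $\gamma_\tau=\{\tau(1-\tau)\}^{1/2}/f_\tau$ and an independent $\xi\sim N(0,1)$, set
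$$b_j(\tau)=-\Big\{\frac n{\tau(1-\tau)}\Big\}^{1/2}E\Big\{v_j^{\mathsf T}W\,D\Big(q_\tau+\frac{\gamma_\tau\|Z\|\xi}{n^{1/2}},X\Big)\Big\},\qquad \lambda_j=\int_\Delta b_j(\tau)^2d\tau. \tag{2.1}$$

**Theorem 1.** *Suppose that $H_{0,G}$ and C1–C3 hold, and that $J\le n^{2/3-c}$ for some $c>0$. Then $B$ can be constructed on an extension of the probability space so that*
$$\max_{j\le J}\frac{|\widehat T^{(j)}-M^{(j)}-\lambda_j|}{1+\lambda_j}\to_p0 .$$
*For a constant $C$ depending only on $K$ and $\Delta$, and with $\|R\|$ the operator norm,*
$$\max_j\lambda_j\le C\frac{p^{5/2}}{n^{3/2}},\qquad \sum_j\lambda_j\le C\|R\|\frac{p^{5/2}}{n^{3/2}}. \tag{2.2}$$

For a fixed law this gives $\widehat T_{UC}\to_dM$, the conclusion of Theorem 1 of Cui and Peng (2026). The proof is in Sections S2 and S3 of the Supplementary Material.

### 2.2 The global testing procedure

For a significance level $\alpha\in(0,1)$, proceed as follows.

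(1.a) Compute the inverse sample covariance matrix $\widehat\Omega$, and scale it to unit diagonal to obtain $\widehat R$.

(1.b) With $\widehat q_\tau$ the sample quantile of $Y$ and $t_n=n^{-1/4}$, use the difference quotient of Siddiqui (1960) to form the pooled estimate
$$\widehat\sigma_j^2(\tau)=\tau(1-\tau)\widehat\Omega_{jj}\{(\widehat q_{\tau+t_n}-\widehat q_{\tau-t_n})/(2t_n)\}^2 .$$

(1.c) Let $\widehat c_\alpha$ be the $1-\alpha$ quantile of $M$ with $R$ replaced by $\widehat R$. It can be evaluated by simulation.

(1.d) Reject $H_{0,G}$ if $\widehat T_{UC}>\widehat c_\alpha$.

**Proposition 1.** *Suppose that $H_{0,G}$, C1 and C2 hold. The estimate in (1.b) satisfies C3 if $J\le n^{1-c}$. The estimate of Peng and Fine (2009), as used by Cui and Peng (2026), satisfies C3 if $J\le n^{1/4-c}$.*

Call a sequence of laws *regular* if it satisfies $H_{0,G}$, C1 and C2 for some $K$.

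**Theorem 2** (Sharp dimension threshold). *Let $J=J_n\le n^{2/3-c}$ for some $c>0$, and use (1.a)–(1.d).*

*(i) If $J=o(n^{3/5})$, then every regular sequence satisfies*
$$\sup_x|\operatorname{pr}(\widehat T_{UC}\le x)-\operatorname{pr}(M\le x)|\to0,\qquad \operatorname{pr}(\widehat T_{UC}>\widehat c_\alpha)\to\alpha. \tag{2.3}$$
*Otherwise there is a regular sequence with $\limsup_n\operatorname{pr}(\widehat T_{UC}>\widehat c_\alpha)=1$.*

*(ii) Among regular sequences with $\|R\|=O(1)$, both statements hold with the condition $J=o\{n^{3/5}(\log n)^{2/5}\}$. The counterexample can be taken to have i.i.d. binary covariates.*

The positive statements hold for any variance estimate satisfying C3. The proofs are in Section S4.

**Remark 1.** The threshold is specific to the smoothness class C2. If $\partial_yf(y\mid X)$ is also uniformly Lipschitz, the proof of (2.2) gives $\max_j\lambda_j=O(nh^7)$. Then (2.3) holds throughout $J\le n^{2/3-c}$. The same is true if $Y$ is independent of $X$, since then $\lambda_j=0$.

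## 3. Testing Beyond the Threshold

The functions $b_j$ are concentrated near the endpoints of $\Delta$, which suggests a simple correction. Fix $a\in(0,1)$. Define $\widehat T_{\rm trim}$ in the same way as $\widehat T_{UC}$, but integrate over
$$\Delta_n=[\tau_L+h^a,\ \tau_U-h^a].$$
The critical value is unchanged, and every interior level of $\Delta$ is eventually included.

**Theorem 3.** *Suppose that $H_{0,G}$ and C1–C3 hold. Assume, for some $c>0$, that either (i) $J\le n^{2/3-c}$, or (ii) $X$ is Gaussian and $J\le n^{1-c}$. Then (2.3) holds for $\widehat T_{\rm trim}$.*

The proof is in Section S5.

## 4. Remarks

Under C1 and C2, the first obstacle to enlarging the group is the set of covariate effects that $H_{0,G}$ leaves unrestricted. Theorem 2 locates the point at which they invalidate the test, and Theorem 3 removes their influence.

The thresholds are established for the variance estimate (1.b) and the calibration (1.c). We have verified C3 for the Peng–Fine estimate only when $J\le n^{1/4-c}$, and we have not analyzed the perturbation resampling of Cui and Peng (2026). The proofs use the block independence in C1. We do not claim that the exponent $2/3$ is optimal.

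## Supplementary Material

### S1. Preliminary results

Throughout, $H_{0,G}$, C1 and C2 hold and $J\le n^{1-c}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. As in random matrix theory, $x\prec y$ or $x=O_\prec(y)$ means that $|x|\le n^\eta y$ w.o.p. for every $\eta>0$. These probability bounds are uniform in $\tau$, in indices, and in deterministic unit vectors. They therefore survive maxima over polynomially many terms.

Let $\|\cdot\|_\Delta$ be the $L^2(\Delta)$ norm. Suppose that $x(\tau)\prec y(\tau)$ for almost every $\tau$, that $y\ge n^{-C}$ is deterministic, and that $\sup_\tau|x(\tau)|\prec n^C$. Fubini's theorem and Markov's inequality, applied to the measure of the exceptional levels, give $\|x\|_\Delta\prec\|y\|_\Delta$. Lemma S1 supplies the crude supremum bounds needed for the estimator.

The variables $U_i=F(Y_i\mid X_i)$ are uniform and independent of $X_i$. On $[q_{\tau_L},q_{\tau_U}]$ we have $F(y\mid X)=F_Y(y)$ and, by continuity, $f(y\mid X)=f_Y(y)$. Define
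$$\Xi(\tau)=\sum_iZ_i\{\tau-I(U_i\le\tau)\},\qquad r(x,X)=F(q_\tau+x\mid X)-\tau-f_\tau x,$$
and $\Psi_v(\delta)=E\{v^{\mathsf T}Z\,r(Z^{\mathsf T}\delta,X)\}$. Since $|\partial_xr|\le K|x|$ and $Z$ is isotropic and sub-Gaussian,
$$|\Psi_v(\delta)|\le C\|v\|\|\delta\|^2,\qquad\|\nabla\Psi_v(\delta)\|\le C\|v\|\|\delta\|. \tag{S1}$$

Bernstein's inequality and the usual net argument (Vershynin, 2018, Chapter 4) give
$$\max_i\big|\|Z_i\|^2-p\big|\prec p^{1/2},\quad \Big\|\sum_{i\in S}Z_iZ_i^{\mathsf T}\Big\|\prec|S|+p,\quad \Big\|\frac1m\sum_{i\le m}Z_iZ_i^{\mathsf T}-I\Big\|\prec\Big(\frac pm\Big)^{1/2} \tag{S2}$$
for $p\le m\le n$. The middle bound holds simultaneously for all $S$, since there are at most $n^k$ sets of size $k$.

We say that $\delta$ solves the score equation with right side $e$ if
$$\sum_iZ_i(s_i-\tau)=e,\qquad I(Y_i<q_\tau+Z_i^{\mathsf T}\delta)\le s_i\le I(Y_i\le q_\tau+Z_i^{\mathsf T}\delta), \tag{S3}$$
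for some $s_1,\dots,s_n$. Equivalently, $\delta$ minimizes $\sum_i\rho_\tau(Y_i-q_\tau-Z_i^{\mathsf T}\delta)-e^{\mathsf T}\delta$. Perturbed estimating equations are always understood in this sense.

Pad $v_j$ with a zero intercept coordinate. By equivariance, $\widehat\beta^{(j)}=\Omega_{jj}^{1/2}v_j^{\mathsf T}\widehat\delta$, where $\widehat\delta$ solves (S3) with $e=0$. Put
$$\kappa=h+p^{3/2}/n .$$

**Lemma S1.** *W.o.p., simultaneously for $\tau\in\Delta$ and $\|e\|,\|e'\|\le(np)^{1/2}$, solutions $\delta,\delta'$ of (S3) exist. All solutions satisfy, simultaneously,*
$$\|\delta\|\prec h,\qquad\|\delta-\delta'\|\prec\frac{\|e-e'\|+p}n,\qquad\Big\|\widehat\delta-\frac{\Xi}{nf_\tau}\Big\|\prec h^{3/2},$$
$$\|e-e'-nf_\tau(\delta-\delta')\|\prec(np\|\delta-\delta'\|)^{1/2}+p .$$
*For each $\tau$, also $\max_i|Z_i^{\mathsf T}\widehat\delta|\prec\kappa$.*

*Proof.* Let $\theta,\theta'$ range over a ball of fixed radius that contains the unit neighborhoods of all the vectors $(q_\tau,0,\dots,0)^{\mathsf T}$. Write $I_i(\theta)=I(Y_i\le Z_i^{\mathsf T}\theta)$. For unit $x$ and $k\ge2$, the density bound gives
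$$E|x^{\mathsf T}Z_i\{I_i(\theta)-I_i(\theta')\}|^k\le k!\,C^k\|\theta-\theta'\|.$$
Apply Bernstein's inequality on an $n^{-3}$-net for $\theta,\theta'$ and a $1/2$-net for $x$. The centered version of $\sum_iZ_i\{I_i(\theta)-I_i(\theta')\}$ then has norm $\prec(np\|\theta-\theta'\|)^{1/2}+p$ on the net.

At a net point, the number of $i$ with $|Y_i-Z_i^{\mathsf T}\theta|\le n^{-2}$ is binomial with mean $O(1/n)$. It is therefore $\prec p$ at all net points simultaneously. By (S2), leaving the net or using any admissible $s_i$ changes the sum by $O_\prec(p)$.

Let $\mathcal S(\delta)$ be any admissible value of the left side of (S3). Using (S1) for the mean, we obtain, for $\|\delta\|,\|\delta'\|\le1$,
$$\|\mathcal S(\delta)-\mathcal S(\delta')-nf_\tau(\delta-\delta')\|\prec(np\|\delta-\delta'\|)^{1/2}+p+n(\|\delta\|+\|\delta'\|)\|\delta-\delta'\|.$$
The same net argument gives $\sup_\tau\|\Xi\|\prec(np)^{1/2}$. Take $\delta'=0$ and $\mathcal S(0)=-\Xi$. For small $\eta$, it follows that $\delta^{\mathsf T}\{\mathcal S(\delta)-e\}>0$ on the sphere $\|\delta\|=n^\eta h$. By convexity, solutions exist and all lie inside the sphere. The other simultaneous bounds follow from the last display.

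A fit $\widehat\delta_{-i}$ omitting observation $i$ solves (S3) with $\|e\|\le\|Z_i\|$. Hence $\|\widehat\delta-\widehat\delta_{-i}\|\prec p/n$. Independence gives $Z_i^{\mathsf T}\widehat\delta_{-i}\prec h$, and the final assertion follows. ∎

We use the following result of Zaitsev (1987), combined with the Strassen–Dudley theorem. Suppose that independent centered vectors $\xi_i\in\mathbb R^d$ satisfy
$$|E(x^{\mathsf T}\xi_i)^2(y^{\mathsf T}\xi_i)^{k-2}|\le\tfrac12k!\,(\vartheta\|y\|)^{k-2}E(x^{\mathsf T}\xi_i)^2$$
for all $x,y$ and $k\ge3$. For each $t>0$, their sum can be coupled with a centered Gaussian vector of the same covariance so that the distance exceeds $t$ with probability at most $C_d\exp\{-t/(C_d\vartheta)\}$.

**Lemma S2.** *(i) For $n/2\le N\le n$, the sum $\sum_{i\le N}Z_i\{\tau-I(U_i\le\tau)\}$ can be coupled with a centered Gaussian vector of covariance $N\tau(1-\tau)I_p$, with error $\prec p^{1/2}$.*

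*(ii) There is a Brownian bridge $B$ such that $n^{-1/2}v_j^{\mathsf T}\Xi(\tau)-v_j^{\mathsf T}B(\tau)\prec h^{1/3}$.*

*Proof.* Apply Zaitsev's bound to each block with $t=\log^2n$. For fixed $|a_i|\le1$, it couples $\sum a_iW_i$ with $(\sum a_i^2)^{1/2}\mathcal N$, where $\mathcal N$ is standard normal, with error $\prec p^{1/2}$.

For (i), do this conditionally on $a_i=\tau-I(U_i\le\tau)$, so that $\mathcal N$ is independent of the $a_i$. Note that $(\sum a_i^2)^{1/2}=\{N\tau(1-\tau)\}^{1/2}+O_\prec(1)$. Couple the intercept coordinate $\sum a_i$ separately.

For (ii), split $[0,1]$ into $k=\lceil h^{-2/3}\rceil$ equal cells and condition on the $U_i$. The square root of each cell count is $(n/k)^{1/2}+O_\prec(1)$. Hence the cell sums of the $W_i$ are within $O_\prec(p^{1/2})$ of independent $N(0,nk^{-1}I_J)$ vectors. These define a bridge at the grid points with error $\prec kh$, and we extend it to $[0,1]$. Within a cell, the increments of both processes in direction $v_j$ are $\prec k^{-1/2}$. ∎

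The Karhunen–Loève expansion gives $M^{(j)}=\sum_k\mu_k(v_j^{\mathsf T}\mathcal N_k)^2$. Here the $\mathcal N_k$ are independent standard normal vectors, and $\mu_1\ge\mu_2\ge\cdots>0$ depend only on $\Delta$, with $\sum_k\mu_k\le1$. Put $\Lambda_k=\max_j|v_j^{\mathsf T}\mathcal N_k|$. Then
$$M\ge\mu_1\Lambda_1^2,\qquad EM\le E\Lambda_1^2\le C\log p,\qquad\operatorname{var}(\Lambda_1)\le1. \tag{S4}$$

**Lemma S3.** *As $\eta\downarrow0$, $\sup_x\operatorname{pr}(x\le M\le x+\eta)\to0$, uniformly in $J$ and $R$.*

*Proof.* We adapt the disjoint-normals argument of Nazarov (2003). The maximizing index $j^*$ is a.s. unique. Fix $k$ and condition on $\mathcal N_l$ for $l\ne k$. Then $\{M\le x\}$ is a polytope $\{|v_j^{\mathsf T}\mathcal N_k|\le x_j\text{ for all }j\}$, with $dx_j/dx=1/(2\mu_kx_j)$.

Let $P_{j\pm}$ be its probability given $v_j^{\mathsf T}\mathcal N_k=\pm x_j$. The outward half-cylinders over distinct faces are disjoint, because projection onto a convex set is unique. Therefore $\sum_{j,\pm}P_{j\pm}\{1-\Phi(x_j)\}\le1$.

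Recall that $\varphi(z)\le(1+z)\{1-\Phi(z)\}$ for $z\ge0$. For $u\in(0,1]$, the density of $M$ restricted to $\{|v_{j^*}^{\mathsf T}\mathcal N_k|\ge u\}$ is thus
$$\sum_{j,\pm:\,x_j\ge u}\frac{P_{j\pm}\varphi(x_j)}{2\mu_kx_j}\le\frac1{\mu_ku}.$$

If $|v_{j^*}^{\mathsf T}\mathcal N_k|<u$ for all $k\le k_0$, then $\mu_1\Lambda_1^2\le u^2+\sum_{k>k_0}\mu_k\Lambda_k^2$. Let $\bar\Lambda^2=E\Lambda_1^2\ge1$. For $t\le1/2$, a one-coordinate bound and Chebyshev's inequality give
$$\operatorname{pr}(\Lambda_1\le t\bar\Lambda)\le\min(t\bar\Lambda,C/\bar\Lambda^2)\le Ct^{2/3}.$$
Markov's inequality now yields
$$\operatorname{pr}(x\le M\le x+\eta)\le\frac{k_0\eta}{\mu_{k_0}u}+Ct^{2/3}+\frac{u^2+\sum_{k>k_0}\mu_k}{\mu_1t^2}.$$
Choose $t$ first, then $u$ and $k_0$, and finally $\eta$. ∎

### S2. A directional expansion

**Proposition S1.** *If $J\le n^{2/3-c}$, then for $\tau\in\Delta$ and each unit vector $v$ with zero intercept coordinate,*
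$$f_\tau v^{\mathsf T}\widehat\delta+\Psi_v(\widehat\delta)=n^{-1}v^{\mathsf T}\Xi+O_\prec(n^{-1/2}\kappa^{1/4}).$$

The proof aggregates observations far from the fit, as in the algorithm of Portnoy and Koenker (1997). It then uses a randomized form of the exact density of Koenker and Bassett (1978); see also Portnoy (2012). Randomized score equations appear in Parzen et al. (1994). A link between linear programming bases and determinantal sampling appears in Gautier et al. (2017).

*Proof.* Put $\epsilon=\kappa^{1/2}$ and $\omega=h/\epsilon$. Then $\epsilon$ tends to zero at a polynomial rate, and
$$\omega\le\epsilon,\qquad\max(p\omega,\ p^{1/2},\ \omega^{-1})\le n^{1/2}\epsilon. \tag{S5}$$

**Step 1: A Gaussian right side.** Define the window
$$\mathcal I=\{i:\tau-\tau\epsilon<U_i\le\tau+(1-\tau)\epsilon\},\qquad m=|\mathcal I|=n\epsilon\{1+O_\prec(\omega)\},$$
and condition on $\mathcal I$. The covariates remain i.i.d. Outside $\mathcal I$, the indicators $I(U_i\le\tau)$ remain Bernoulli$(\tau)$ and independent of the covariates.

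Let $t=\sum_{i\notin\mathcal I}Z_i\{\tau-I(U_i\le\tau)\}$. Lemma S2(i) provides $g\sim N(0,\varsigma^2I)$, independent of the window data, with
$$\varsigma^2=(n-m)\tau(1-\tau),\qquad\|g-t\|\prec p^{1/2}.$$
Set $g_\pm=g\pm n^{1/2}\epsilon v$, and let $\delta_\pm$ solve (S3) with $e=g_\pm-t$. By Lemma S1,
$$\|\delta_\pm-\widehat\delta\|\prec(n^{1/2}\epsilon+p)/n,\qquad\|\delta_\pm\|\prec h,\qquad\max_i|Z_i^{\mathsf T}\delta_\pm|\prec\kappa=\epsilon^2. \tag{S6}$$

Outside the window, $|Y_i-q_\tau|\ge\epsilon/C$. Thus w.o.p. $s_i=I(U_i\le\tau)$ there, and $\delta_\pm$ solves
$$\sum_{i\in\mathcal I}Z_i(s_i-\tau)=g_\pm. \tag{S7}$$
Monotonicity of subgradients gives $(\delta_\pm-\widehat\delta)^{\mathsf T}(g_\pm-t)\ge0$. Therefore
$$\pm v^{\mathsf T}(\widehat\delta-\delta_\pm)\le\frac{\|g-t\|\,\|\delta_\pm-\widehat\delta\|}{n^{1/2}\epsilon}\prec n^{-1/2}\epsilon .$$
By (S1) and (S6), also $\Psi_v(\delta_\pm)-\Psi_v(\widehat\delta)\prec n^{-1/2}\epsilon$.

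It thus suffices to prove the expansion for $\delta_+$ and $\delta_-$. The two arguments are identical, and we take $\delta=\delta_+$. From now on, unmarked sums run over $\mathcal I$.

**Step 2: The window design.** Let $\widehat S=m^{-1}\sum Z_iZ_i^{\mathsf T}$, $\widetilde v=\widehat S^{-1}v$ and $z_i=\widetilde v^{\mathsf T}Z_i$. Then
$$\|\widehat S-I\|\prec\omega,\qquad\max_i|z_i|\prec1,\qquad\sum z_i=0,\qquad\sup_{\|x\|=1}\frac1m\sum|x^{\mathsf T}Z_i|^3\prec1. \tag{S8}$$
The first bound follows from (S2). For the second, the Sherman–Morrison formula gives $|z_i|\le|v^{\mathsf T}(\widehat S-Z_iZ_i^{\mathsf T}/m)^{-1}Z_i|$, and this matrix is independent of $Z_i$. The identity holds because $m^{-1}\sum Z_i$ is the first column of $\widehat S$.

For the last bound, (S2) shows that the $k$th largest $(x^{\mathsf T}Z_i)^2$ is $\prec1+p/k$, uniformly in $x$. The sum of cubes is therefore $\prec m+p^{3/2}\prec m$. We now also condition on the window covariates.

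**Step 3: The exact law.** Almost surely, any solution of (S7) has the following two properties.

- Its interpolated observations have linearly independent $Z_i$. Otherwise the response vector lies in one of finitely many hyperplanes.
- The $Z_i$ with $0<s_i<1$ span $\mathbb R^p$. Otherwise $g_+$ lies in one of finitely many hyperplanes.

Hence these two index sets coincide, and form a set $H$ of size $p$.

The solution is unique. Indeed, for another solution $(\delta^\circ,s^\circ)$, the nonnegative terms $(s_i-s_i^\circ)Z_i^{\mathsf T}(\delta-\delta^\circ)$ sum to zero. This forces $Z_i^{\mathsf T}(\delta-\delta^\circ)=0$ on $H$, so $\delta=\delta^\circ$ and then $s=s^\circ$.

Let $k_i$ be the density of $Y_i$ given $X_i$ and $i\in\mathcal I$. Let $\pi$ be the density of $g_+$, and $Z_H$ the matrix with rows $Z_i^{\mathsf T}$, $i\in H$. For fixed $H$ and fixed signs outside $H$, the map $(\delta,s_H)\mapsto(Y_H,g_+)$ is affine with Jacobian $\det(Z_H)^2$. On the event that (S7) is solvable, $(H,\delta,s_H,Y_{\mathcal I\setminus H})$ therefore has density
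$$\det(Z_H)^2\prod_{i\in H}k_i(q_\tau+Z_i^{\mathsf T}\delta)\prod_{i\in\mathcal I\setminus H}k_i(Y_i)\ \pi\Big\{\sum Z_i(s_i-\tau)\Big\}. \tag{S9}$$

**Step 4: Observations that are not interpolated.** The variables $V_i=\tau+(U_i-\tau)/\epsilon$, $i\in\mathcal I$, are independent uniforms. Put $u_i=\int_{-\infty}^{q_\tau+Z_i^{\mathsf T}\delta}k_i(y)\,dy$. By (S6), w.o.p.,
$$u_i=\tau+\epsilon^{-1}\{f_\tau Z_i^{\mathsf T}\delta+r(Z_i^{\mathsf T}\delta,X_i)\}. \tag{S10}$$

Given $(H,\delta,s)$, (S9) shows that the $V_i$ with $i\notin H$ are independent. Each is uniform on $(0,u_i)$ if $s_i=1$, and on $(u_i,1)$ if $s_i=0$. In both cases,
$$E(1-2V_i\mid H,\delta,s)=s_i-u_i .$$
Apply Hoeffding's inequality to $\sum_{i\in\mathcal I\setminus H}z_i(1-2V_i)$ under this conditioning. Apply it again, without this conditioning, to $\sum z_i(1-2V_i)$. Since $V_i=u_i$ on $H$, we obtain
$$\sum z_i(s_i-u_i)=\Gamma+O_\prec(m^{1/2}),\qquad\Gamma=\sum_{i\in H}z_i(s_i+u_i-1). \tag{S11}$$

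**Step 5: Cancellation among the interpolated observations.** For $i\in H$, draw independent $s_i'\sim\text{Bernoulli}(u_i)$, and put $s_i'=s_i$ otherwise. Define
$$\zeta=\sum_{i\in H}Z_i(s_i-s_i'),\qquad y=\frac{g-\zeta}{\varsigma^2}=\frac{\sum Z_i(s_i'-\tau)-n^{1/2}\epsilon v}{\varsigma^2}.$$
Thus $y$ is a function of $s'$.

Let $\bar\zeta$ be the largest possible $\|\zeta\|$, over all sets of size $p$ and all coefficients in $[-1,1]$. By (S2), $\bar\zeta\prec p$. Since $g$ is independent of the window covariates,
$$\|y\|\prec h,\qquad\max_{i\in\mathcal I}|Z_i^{\mathsf T}y|\prec\kappa .$$
Condition on $(\delta,s')$ satisfying these bounds and the last two bounds of (S6).

Let $w_i=f(q_\tau+Z_i^{\mathsf T}\delta\mid X_i)/f_\tau=1+O(|Z_i^{\mathsf T}\delta|)$. Let $\nu$ be the law that selects $H$ with probability proportional to $\det(Z_H)^2\prod_{i\in H}w_i$, and then draws $s_H$ uniformly from $(0,1)^p$.

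Integrate out the responses in (S9) and include the new Bernoulli variables. This produces the factor $\prod_{i\in\mathcal I}u_i^{s_i'}(1-u_i)^{1-s_i'}$, which does not involve $H$. The conditional law of $(H,s_H)$ is therefore proportional to
$$\exp\{-y^{\mathsf T}\zeta-\|\zeta\|^2/(2\varsigma^2)\}\,d\nu. \tag{S12}$$

Put $Q=\sum w_iZ_iZ_i^{\mathsf T}$ and $\ell_i=w_iZ_i^{\mathsf T}Q^{-1}Z_i$. For $x_i>0$, the Cauchy–Binet formula and concavity of $\log\det$ give
$$E_\nu\prod_{i\in H}x_i=\frac{\det(\sum x_iw_iZ_iZ_i^{\mathsf T})}{\det Q}\le\exp\Big\{\sum\ell_i(x_i-1)\Big\}. \tag{S13}$$
Differentiating the identity shows that $\nu(i\in H)=\ell_i$.

By (S8) and Hölder's inequality, $\|Q/m-I\|\prec\omega$. Hence, by (S2),
$$\ell_i=(p/m)\{1+O_\prec(\omega+p^{-1/2}+|Z_i^{\mathsf T}\delta|)\}.$$
Also $m^{-1}\sum|Z_i^{\mathsf T}\delta|\prec h$ and $m^{-1}\sum|u_i-\tau|\prec\omega$. The identity $\sum z_i=0$ removes the leading term of the mean, so
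$$E_\nu\Gamma=\sum\ell_iz_i(u_i-1/2)\prec p\omega+p^{1/2}.$$

Now set $\phi_i(s)=\pm\omega z_i(s+u_i-1)-Z_i^{\mathsf T}y\,(s-s_i')$, so that $|\phi_i|\le2$ for large $n$. Apply (S13) with $x_i=\int_0^1e^{\phi_i(s)}ds$, and use $e^x\le1+x+2x^2$ for $|x|\le2$. By Jensen's inequality, the normalizing constant of (S12) is at least $\exp\{-E_\nu y^{\mathsf T}\zeta-\bar\zeta^2/(2\varsigma^2)\}$. The linear terms cancel, leaving
$$\log E\big[e^{\pm\omega(\Gamma-E_\nu\Gamma)}\mid\delta,s'\big]\le\frac{\bar\zeta^2}{2\varsigma^2}+4\sum\ell_i\{\omega^2z_i^2+(Z_i^{\mathsf T}y)^2\}\prec p\omega^2 .$$
Markov's inequality and (S5) give
$$\Gamma\prec p\omega+p^{1/2}+\omega^{-1}\prec n^{1/2}\epsilon. \tag{S14}$$

**Step 6: Conclusion.** Multiply (S7) by $\widetilde v^{\mathsf T}$ and use (S10), (S11) and (S14). This gives
$$f_\tau v^{\mathsf T}\delta+\frac1m\sum z_ir(Z_i^{\mathsf T}\delta,X_i)=\frac\epsilon m\big[\widetilde v^{\mathsf T}g_++O_\prec\{(n\epsilon)^{1/2}\}\big]. \tag{S15}$$
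Independence gives $(\widetilde v-v)^{\mathsf T}g\prec n^{1/2}\omega$. Moreover, $v^{\mathsf T}(g-\Xi)\prec p^{1/2}+m^{1/2}$ and $v^{\mathsf T}\Xi\prec n^{1/2}$. The right side of (S15) is thus $v^{\mathsf T}\Xi/n+O_\prec\{(\epsilon/n)^{1/2}\}$.

For the nonlinear sum, let $\chi$ denote clipping at $\pm n^\eta$. For fixed $\|x\|\le2$ and $\|d\|\le n^\eta h$, the variable $\chi(x^{\mathsf T}Z)r(Z^{\mathsf T}d,X)$ has subexponential norm at most $Cn^{3\eta}h^2$. Its mean is $\Psi_x(d)+O(n^{-2})$.

Apply Bernstein's inequality on an $n^{-5}$-net in $(x,d)$ and extend by Lipschitz continuity. The error of the window average is $O_\prec\{n^{3\eta}h^2(p/m)^{1/2}\}$, uniformly in $(x,d)$. By (S8), the clipping has no effect on the sample at $x=\widetilde v$. Since $\eta$ is arbitrary, (S1) gives
$$\frac1m\sum z_ir(Z_i^{\mathsf T}\delta,X_i)=\Psi_v(\delta)+O_\prec(h^2\omega).$$
Finally, $h^2\omega\le n^{-1/2}\epsilon$ by (S5), and $\epsilon^{1/2}=\kappa^{1/4}$. ∎

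### S3. Proof of Theorem 1

We first bound the boundary term. Let $d_\tau=\min(\tau-\tau_L,\tau_U-\tau)$ and $\Theta=C\|Z\||\xi|/n^{1/2}$, with $C$ sufficiently large. Condition C2 gives
$$|D(y,X)|\le K\operatorname{dist}(y,[q_{\tau_L},q_{\tau_U}])^2.$$
Hence the factor $D$ in (2.1) is at most $C(\Theta-d_\tau)_+^2$ in absolute value.

Write (2.1) as $b_j=v_j^{\mathsf T}b$. Bessel's inequality gives $\|b(\tau)\|^2\le CnE(\Theta-d_\tau)_+^4$. Integrating over $\tau$, we obtain
$$\int_\Delta\|b\|^2\le CnE\Theta^5\le Cnh^5,\qquad\int_\Delta|b_j|\le Cn^{1/2}E(|v_j^{\mathsf T}W|\Theta^3)\le Cn^{1/2}h^3\le C\kappa. \tag{S16}$$
Since $\sum_jb_j^2\le\|R\|\|b\|^2$, this proves (2.2).

Next split $r(x,X)=r_0(x)+D(q_\tau+x,X)$, where $r_0(x)=F_Y(q_\tau+x)-\tau-f_\tau x$. Split $\Psi_v=\Psi_v^0+\Psi_v^1$ accordingly.

For an independent block $W_{[k]}$, Taylor's formula gives
$$E\{W_{[k]}r_0(Z^{\mathsf T}\delta)\}=\delta_{[k]}Er_0'(Z^{\mathsf T}\delta)+O(\|\delta_{[k]}\|^2).$$
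Therefore $|\Psi_v^0(\delta)|\le C(|v^{\mathsf T}\delta|\|\delta\|+\|\delta\|_4^2)$. Lemma S1 gives $\|\widehat\delta\|_4\prec p^{1/4}n^{-1/2}+h^{3/2}$. Proposition S1 and (S1) give $v^{\mathsf T}\widehat\delta\prec n^{-1/2}+h^2$. It follows that $n^{1/2}\Psi_v^0(\widehat\delta)\prec\kappa$.

For $\Psi_v^1$, Lemmas S1 and S2(i) provide, at each $\tau$, a vector $\delta^*\sim N(0,\gamma_\tau^2I/n)$ with $\|\widehat\delta-\delta^*\|\prec h^{3/2}$. By (2.1),
$$b_j(\tau)=-[n/\{\tau(1-\tau)\}]^{1/2}E\Psi^1_{v_j}(\delta^*).$$
The bounds (S1) also hold for $\Psi_v^1$. Composing it with projection onto the ball of radius $n^\eta h$ makes it $Cn^\eta h$-Lipschitz and changes its mean by $O(n^{-2})$. Gaussian concentration then gives
$$n^{1/2}\{\Psi_v^1(\widehat\delta)-E\Psi_v^1(\delta^*)\}\prec n^{1/2}h^{5/2}+h .$$
When $d_\tau>n^\eta h$, both terms on the left are $\prec n^{-1}$, by the bound on $D$ and the tails of $Z$ and $\xi$. The $L^2(\Delta)$ norm of the left side is therefore $\prec n^{1/2}h^3+h=\kappa$.

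Combining these bounds with Proposition S1 and Lemma S2(ii), we obtain
$$\max_j\big\|n^{1/2}\widehat\beta^{(j)}/\sigma_j-\mathcal X^{(j)}-b_j\big\|_\Delta\prec\kappa^{1/4}. \tag{S17}$$
By (S16), the centered Gaussian variable $\int_\Delta\mathcal X^{(j)}b_j$ has standard deviation at most $C\kappa$. Also $M\prec1$. Hence, simultaneously in $j$,
$$\|n^{1/2}\widehat\beta^{(j)}/\sigma_j\|_\Delta^2=M^{(j)}+\lambda_j+O_\prec\{\kappa^{1/4}(1+\lambda_j)\}.$$
By C3, replacing $\sigma_j$ with $\widehat\sigma_j$ multiplies this by $1+o_p(1/\log p)$. Since $M=O_p(\log p)$, the theorem follows. ∎

### S4. Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Let $S_W$ be the sample covariance matrix of the $W_i$. By (S2),
$$\widehat\Omega_{jj}/\Omega_{jj}=v_j^{\mathsf T}S_W^{-1}v_j=1+O_\prec(h).$$
The density $f_Y$ is Lipschitz and bounded below on a fixed neighborhood of $[q_{\tau_L},q_{\tau_U}]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the quotient in (1.b) is $1/f_\tau+O_p(n^{-1/4})$ uniformly in $\tau$. This proves the first assertion.

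In our coordinates, the Peng–Fine estimate is $n\Omega_{jj}\sum_{k=1}^p\{v_j^{\mathsf T}(\delta_k-\widehat\delta)\}^2$. Here $\delta_k$ solves (S3) with right side $n^{1/2}e_k$, and
$$\sum_ke_ke_k^{\mathsf T}=\frac1n\sum_iZ_iZ_i^{\mathsf T}\{I(Y_i\le q_\tau+Z_i^{\mathsf T}\widehat\delta)-\tau\}^2 .$$
W.o.p. $\|e_k\|^2\le2$. Lemma S1 gives $\|n^{1/2}f_\tau(\delta_k-\widehat\delta)-e_k\|\prec p^{1/2}n^{-1/4}$, simultaneously in $k$ and $\tau$.

Since $\sup_\tau\max_i|Z_i^{\mathsf T}\widehat\delta|\prec pn^{-1/2}$, at most $O_\prec(pn^{1/2})$ of the indicators differ from $I(U_i\le\tau)$. Bernstein's inequality on a grid of mesh $1/n$ then yields
$$\sum_k(v_j^{\mathsf T}e_k)^2=\tau(1-\tau)+O_\prec(pn^{-1/2})$$
uniformly. The triangle inequality in $\mathbb R^p$ gives $\max_j\sup_\tau|\widehat\sigma_j/\sigma_j-1|\prec pn^{-1/4}$. ∎

**Lemma S4.** *Let $J\le n^{1-c}$. Any statistic equal to $M+o_p(1)$ satisfies (2.3). Also $\operatorname{pr}(\widehat c_\alpha\le2EM/\alpha)\to1$.*

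*Proof.* The matrix $\widehat R$ is the Gram matrix of $\widehat v_j=S_W^{-1/2}v_j/\|S_W^{-1/2}v_j\|$, and $\max_j\|\widehat v_j-v_j\|\prec h$. The two versions of $M$ built from a common independent bridge therefore differ by $O_\prec(h)$.

By Lemma S3, the conditional law in (1.c) is within $o_p(1)$ of the law of $M$ in Kolmogorov distance. For each small $\eta>0$, with probability tending to one, $\widehat c_\alpha$ thus lies between the $1-\alpha\pm\eta$ quantiles of $M$. The assertions follow from Lemma S3 and Markov's inequality. ∎

*Proof of Theorem 2: sufficiency.* If $J=o(n^{3/5})$, then $\max_j\lambda_j\to0$. Hence $\widehat T_{UC}=M+o_p(1)$, and Lemma S4 applies.

For (ii), we may pass to subsequences and use (i) to assume $J\ge n^{1/2}$. Then $\sum_j\lambda_j=o(\log J)$. The set $S=\{j:\lambda_j>1/\log J\}$ eventually has at most $\log^2J$ elements. By (S4) applied to $S$, and Theorem 1, the maxima of $M^{(j)}$ and $\widehat T^{(j)}$ over $S$ are $o_p(\log J)$.

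Since $\sum_kR_{jk}^2\le\|R\|^2$, greedy selection gives at least $J/C$ indices with pairwise $|R_{jk}|\le1/2$. Sudakov's inequality and (S4) imply that $M\ge C^{-1}\log J$ with probability tending to one.

Outside $S$, we have $\widehat T^{(j)}=M^{(j)}+o_p(1)$ uniformly. Both maxima are therefore attained outside $S$ with probability tending to one, and again $\widehat T_{UC}=M+o_p(1)$.

*Necessity.* Let the coordinates $W_1,\dots,W_J$ be independent symmetric signs. For $L>0$, put
$$F(y\mid X)=\Phi(y)+W_1\psi(y-q_U),\qquad\psi(x)=Lx^2(1-x/w)^2I(0\le x\le w),$$
where $q_U=\Phi^{-1}(\tau_U)$. The derivative $\psi'$ is Lipschitz, and $|\psi'|\le2Lw$. Choose $w\in(0,1]$ with $2Lw<\min_{[q_U,q_U+1]}\varphi$. This defines a conditional law satisfying C2 and $H_{0,G}$, with $F_Y=\Phi$.

In both designs below, $v_1^{\mathsf T}W=W_1$ and $\|Z\|^2=p$. Thus
$$b_1(\tau)=-[n/\{\tau(1-\tau)\}]^{1/2}E\psi(q_\tau-q_U+\gamma_\tau h\xi).$$
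For $\tau\in[\tau_U-h,\tau_U]$, the argument of $\psi$ lies in $[h,2h]$ with probability bounded below. For large $n$ it follows that
$$\lambda_1\ge c_1L^2nh^5,$$
where $c_1>0$ depends only on $\Delta$.

For (i), take $X_1=W_1-J\sum_{j\ge2}W_j$ and $X_j=JW_j$ for $j\ge2$. Then $v_j^{\mathsf T}B=(B_1+B_j/J)/(1+J^{-2})^{1/2}$ for $j\ge2$, so $EM\le4$. For (ii), take $X=W$. Then $R=I$ and $EM\le C\log n$, with $C$ independent of $L$.

In either case, failure of the growth condition gives a subsequence along which $nh^5/EM$ is bounded away from zero. Choose $L$ so that $\lambda_1\ge4EM/\alpha$ along it. Since $EM\ge\tau_U-\tau_L$, Theorem 1 gives $\widehat T_{UC}\ge\lambda_1\{1-o_p(1)\}$. By Lemma S4, the rejection probability tends to one along the subsequence. ∎

### S5. Proof of Theorem 3

We have $\max_j\int_{\Delta\setminus\Delta_n}(\mathcal X^{(j)})^2\prec h^a$. By C3 and Lemma S4, it suffices to show that $n^{1/2}\widehat\beta^{(j)}/\sigma_j-\mathcal X^{(j)}$ has $L^2(\Delta_n)$ norm $\prec n^{-c'}$ for some $c'>0$.

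In case (i) this follows from (S17), because $|b_j|\prec n^{-1}$ on $\Delta_n$.

In case (ii), $W$ is standard normal. The law of $Y$ given $W$ need not be rotation invariant, so we compare $\widehat\delta$ with an auxiliary fit. Fix $\tau\in\Delta_n$ and $\eta>0$ with $n^{2\eta}h\le h^a$ for large $n$. Over $\|\delta\|\le n^\eta h$, let $\delta^0$ be the minimum-norm minimizer of
$$\sum_{U_i\in\Delta}\rho_\tau(q_{U_i}-q_\tau-Z_i^{\mathsf T}\delta)+\sum_{U_i\notin\Delta}\{I(U_i<\tau_L)-\tau\}Z_i^{\mathsf T}\delta .$$

Condition on the $U_i$, on the covariates with $U_i\in\Delta$, and on the means of $W_i$ in the groups $U_i<\tau_L$ and $U_i>\tau_U$. This fixes $\delta^0$. The two means have norm $\prec h$. Each deviation from its group mean remains centered Gaussian with covariance at most $I$. Hence
$$\max_{U_i\notin\Delta}|Z_i^{\mathsf T}\delta^0|\prec n^\eta h,\qquad\min_{U_i\notin\Delta}|Y_i-q_\tau|\ge h^a/K .$$

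Also $Y_i=q_{U_i}$ when $U_i\in\Delta$. W.o.p., the auxiliary and original objectives therefore differ by a constant near $\delta^0$. By convexity, $\delta^0$ minimizes the original objective on the ball. By Lemma S1, it is a global minimizer.

For almost every $\tau$, this minimizer is a.s. unique. Indeed, $\sum_iZ_i$ a.s. lies in no span of $p-1$ of the $Z_i$. Except at finitely many $\tau$, the rows with $0<s_i<1$ in (S3) with $e=0$ must then span $\mathbb R^p$. The uniqueness argument of Step 3 applies, so $\widehat\delta=\delta^0$ w.o.p.

Rotating all the $W_i$ while fixing the $U_i$ rotates the slope part of $\delta^0-\Xi/(nf_\tau)$. Its law is thus rotation invariant, and its norm is $\prec h^{3/2}$ by Lemma S1. Concentration on the sphere gives
$$n^{1/2}v_j^{\mathsf T}\{\widehat\delta-\Xi/(nf_\tau)\}\prec(n/J)^{1/2}h^{3/2}\prec h^{1/2}.$$
Lemma S2(ii) and integration over $\Delta_n$ complete the proof. ∎
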